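# Convergence of Asynchronous Decentralized 20 Questions: Short Proofs and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem for Tsiligkaridis's asynchronous decentralized 20 questions algorithm. The original argument treats each response as a fair coin given the past, an identity that does not follow from its assumptions. Granting this identity, we prove almost-sure consensus and consistency using two second-moment computations and the law of large numbers. Without it, we prove the consistency theorem exactly as stated, using one supermartingale. Read literally, however, the hypotheses of that theorem admit at most two agents. The intended claim for general networks is false: we construct a network of 17 agents that achieves neither consensus nor consistency.

## I. Introduction

Suppose that several agents want to locate a point of the unit interval by asking binary questions with noisy answers, and that they communicate only in pairs. In the algorithm of [1], a randomly selected agent queries at the median of its belief, applies Bayes' rule, and averages the result with a neighbor's belief. Theorem 1 of [1] asserts that the agents reach consensus in probability. Theorem 2, the main result, asserts under a further connectivity assumption that their beliefs concentrate at the target.

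The proof in [1] uses two propositions and six lemmas. Its Appendices A and C take each response to have conditional probability $1/2$. This is the probability that the *querying agent* assigns to the response. An averaged belief need not be the true posterior, so the actual probability can differ. We therefore prove three statements.

1. **With the fair-response identity**, both conclusions hold almost surely, and the further connectivity assumption is unnecessary (Theorem 1). The proof needs no exponential tilting, smooth maxima, ergodicity coefficients or pointwise density estimates.
2. **Without the identity**, the main theorem of [1] holds as stated, with almost-sure convergence (Theorem 2). Its connectivity assumption, combined with independent pair selection, forces the network to have at most two agents.
3. **For general networks**, both conclusions can fail (Theorem 3). This happens whether the further assumption is dropped or is enforced by a periodic schedule.

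Thus we do not prove the general-network claim unconditionally, because it is false. The two convergence proofs are complete in Section IV and do not depend on the counterexample.

### A. Prior Work

Probabilistic bisection is due to Horstein [4], and its single-agent convergence rate was studied in [5]. The synchronous decentralized algorithm was introduced in [2], building on the social learning rule of [7]. The weighted average of beliefs used in our Theorem 1 comes from [1], [2].

Castañón, Tsiligkaridis and Hero [3] gave a counterexample to a lemma of [2] and a replacement lemma, while retaining the convergence claims. We know [3] only through its abstract, so our second-moment step may overlap with it. Our counterexample concerns the conclusions themselves. All references to [1] are to the arXiv text.

Our Theorem 2 adapts two ideas of Frazier, Henderson and Waeber [6, Lemmas 1, 2 and 4]: ratios of masses on one side of the target give supermartingales, and that side repeatedly carries more than half of the mass. Since we need no rate, a short direct argument suffices. The works [8], [9] average logarithms of beliefs, and our counterexample does not apply to them.

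The only outside results we use are the Perron–Frobenius theorem, the convergence of nonnegative supermartingales, the strong law of large numbers, and the conditional Borel–Cantelli lemma.

## II. Notation

The target $X^*\in[0,1]$ may be fixed or random. Agent $i\in\mathcal N=\{1,\dots,M\}$ holds a density $p_{i,t}$ on $[0,1]$, with $p_{i,0}>0$. Its distribution function is $F_{i,t}$, its median is $\hat X_{i,t}$, and its mean is $\check X_{i,t}$. We write
$$g_{i,t}(b)=1-F_{i,t}(b),\qquad V_t(b)=\max_iF_{i,t}(b)-\min_iF_{i,t}(b).$$
Agent $i$ has averaging weight $\alpha_i\le1$, error probability $\epsilon_i$, and reliability $\theta_i=1-2\epsilon_i$. We set $\operatorname{sgn}0=1$.

*Consensus* means that $V_t(b)\to0$ for each $b$. *Consistency* means that, for every agent, $F_{i,t}(b)\to I(b>X^*)$ for $b\ne X^*$ and $\check X_{i,t}\to X^*$.

To prove almost-sure consistency, it suffices to treat each fixed $b\in(0,1)$. Rational values and monotonicity then cover all $b\neq X^*$, and bounded convergence applies to $\check X_{i,t}=\int_0^1g_{i,t}(b)\,db$.

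## III. Asynchronous Decentralized 20 Questions

**Algorithm 1** ([1]). At each time $t=0,1,\dots$:

1. Draw a pair $(i_t,j_t)=(i,j)$ with probability $\pi_{ij}=q_iP_{i,j}$, independently of the past. Here $q_i>0$ and $P$ is a stochastic matrix.
2. Agent $i$ asks whether $X^*\le\hat X_{i,t}$. Code the response as $\zeta_t=-1$ for "yes" and $\zeta_t=1$ for "no".
3. Leave the other beliefs unchanged, and set
$$p_{i,t+1}(x)=p_{j,t+1}(x)=\alpha_i\big(1+\theta_i\zeta_t\operatorname{sgn}(x-\hat X_{i,t})\big)p_{i,t}(x)+(1-\alpha_i)p_{j,t}(x).\tag{1}$$

The factor in parentheses is the Bayes update, whose normalizing constant is $1/2$. One of the intervals $[0,b]$ and $(b,1]$ lies on a single side of the median. Integrating (1) over that interval, and suppressing $b$, gives
$$g_{i,t+1}=g_{j,t+1}=\alpha_ig_{i,t}+(1-\alpha_i)g_{j,t}+\sigma_{i,t}\zeta_t,\qquad \sigma_{i,t}=\alpha_i\theta_i\min\{g_{i,t},1-g_{i,t}\}.\tag{2}$$

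Let $A_{i\to j}$ be the stochastic matrix describing this step when the term $\sigma_{i,t}\zeta_t$ is omitted. Let $\mathcal F_t$ be generated by the pairs and responses before time $t$. Finally, put $\xi_t=1$ if the response at time $t$ is correct and $\xi_t=-1$ otherwise.

## IV. Convergence of the Algorithm

### A. Assumptions

The first three assumptions are those of [1].

**Assumption 1** (Binary Symmetric Channels). The triples $(i_t,j_t,\xi_t)$ are i.i.d. and independent of $X^*$, with $\mathbb E[\xi_t\mid i_t,j_t]=\theta_{i_t}$. Every $\theta_i$ lies in $[0,1)$, and at least one is positive.

**Assumption 2** (Connectivity on Average). The matrix $A=\sum_{i,j}\pi_{ij}A_{i\to j}$ is irreducible, and every $\alpha_i$ is positive.

**Assumption 3** (Connectivity over Intervals). For some $R$, the union of the graphs of the matrices $A_{i_t\to j_t}$ over any $R$ consecutive times is the same strongly connected graph.

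The fourth is the identity that [1] uses without listing it as a hypothesis.

**Assumption 4** (Fair Responses). For all $t$, $\mathbb E[\zeta_t\mid\mathcal F_t,i_t,j_t]=0$.

Under Assumption 1, this expectation equals
$$\theta_{i_t}\big(1-2\,\mathbb P(X^*\le\hat X_{i_t,t}\mid\mathcal F_t,i_t)\big).$$
Assumption 4 therefore says that every informative query is made at a median of the true posterior. It holds for a single Bayesian agent with the correct prior, but it is a strong restriction on a network.

### B. Analysis

The first theorem replaces the whole argument of [1].

**Theorem 1.** *Under Assumptions 1, 2 and 4, Algorithm 1 achieves consensus and consistency almost surely.*

*Proof.* Fix $b$. Choose a positive probability vector $v$ with $v^TA=v^T$, and put
$$W_t=\sum_kv_kg_{k,t},\qquad S_t=\sum_kv_kg_{k,t}^2.$$
Both lie in $[0,1]$. Write
$$d_{ij,t}=g_{i,t}-g_{j,t},\qquad u_{ij}=\sum_{k\in\{i,j\}}v_k,\qquad c_{ij}=\alpha_iv_j-(1-\alpha_i)v_i.$$
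When $(i,j)$ is drawn, (2) gives $W_{t+1}-W_t=c_{ij}d_{ij,t}+u_{ij}\sigma_{i,t}\zeta_t$. Given $\mathcal F_t$, the first term has mean zero because $v^TA=v^T$. Assumption 4 removes the mean of the second term and of the cross term. So $W_t$ is a martingale, and
$$\mathbb E[W_{t+1}^2-W_t^2\mid\mathcal F_t]=\sum_{i,j}\pi_{ij}\big(c_{ij}^2d_{ij,t}^2+u_{ij}^2\sigma_{i,t}^2\big).\tag{3}$$
Next use $(\alpha x+(1-\alpha)y)^2=\alpha x^2+(1-\alpha)y^2-\alpha(1-\alpha)(x-y)^2$, and apply $v^TA=v^T$ to the vector of squares:
$$\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]=\sum_{i,j}\pi_{ij}u_{ij}\big(\sigma_{i,t}^2-\alpha_i(1-\alpha_i)d_{ij,t}^2\big).\tag{4}$$

Take expectations and sum over $t$. For each pair with $\pi_{ij}>0$, (3) shows that $\mathbb E\sigma_{i,t}^2$ and $c_{ij}^2\mathbb Ed_{ij,t}^2$ are summable. Then (4) shows that $\alpha_i(1-\alpha_i)\mathbb Ed_{ij,t}^2$ is summable. The coefficients $c_{ij}$ and $\alpha_i(1-\alpha_i)$ cannot both vanish, so $\sigma_{i,t}\to0$ and $d_{ij,t}\to0$ almost surely.

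These pairs connect the network, so every $g_{k,t}$ tends to the martingale limit $W_\infty$. This is consensus. Applying $\sigma_{i,t}\to0$ to an agent with $\theta_i>0$ gives $W_\infty\in\{0,1\}$.

It remains to exclude the wrong value. If $X^*<b$ and $W_\infty=1$, then eventually every median exceeds $b$, so $\zeta_t=-\xi_t$. If $X^*>b$ and $W_\infty=0$, then eventually $\zeta_t=\xi_t$. By the strong law, the averages of $\xi_t$ tend to $\sum_iq_i\theta_i>0$. Those of $\zeta_t$ tend to $0$, because Assumption 4 makes the $\zeta_t$ independent fair signs. Both events therefore have probability zero. ∎

The second theorem is the main theorem of [1], under its stated hypotheses only.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 achieves consensus and consistency almost surely.*

*Proof.* Each pair with $\pi_{ij}>0$ is almost surely drawn $R$ times in a row at some point. Assumption 3 then forces $\{i,j\}=\mathcal N$. Hence $M\le2$, and from time $1$ all agents share one belief, which gives consensus. This belief evolves by
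$$p_{t+1}(x)=\big(1+\beta_t\zeta_t\operatorname{sgn}(x-\hat X_t)\big)p_t(x),\qquad\beta_t=\alpha_{i_t}\theta_{i_t}.$$

Condition on $X^*$ and fix $b\in(X^*,1)$. Let $g_t$ and $w_t$ be the masses of $(b,1]$ and $(X^*,b]$, and let $h_t=g_t+w_t$. One step multiplies $g_t$ by $1+\beta_t\xi_ta_t$ and $w_t$ by $1+\beta_t\xi_ta_t'$, where
$$(a_t,a_t')=\begin{cases}(1,\,1),&\hat X_t<X^*,\\ \big(-1,\,-1+(2h_t-1)/w_t\big),&X^*\le\hat X_t\le b,\\ (1-1/g_t,\,1),&\hat X_t>b.\end{cases}$$
In every case $a_t,a_t'\in[-1,1]$ and $a_t'-a_t\ge(2h_t-1)_+$. The ratio $\rho_t=g_t/w_t$ satisfies
$$1-\frac{\rho_{t+1}}{\rho_t}=\frac{\beta_t\xi_t(a_t'-a_t)}{1+\beta_t\xi_ta_t'}=\frac{\beta_t(a_t'-a_t)(\xi_t-\beta_ta_t')}{1-(\beta_ta_t')^2}.\tag{5}$$
Given the past and the pair, $\xi_t$ has mean $\theta_{i_t}\ge\beta_ta_t'$. Thus $\rho_t$ is a nonnegative supermartingale, and it converges. If its limit is positive, the middle expression in (5) tends to zero, so
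$$\beta_t(2h_t-1)_+\to0.\tag{6}$$

We show that (6) has probability zero. While $h_t<1/2$, we have $h_{t+1}=(1+\beta_t\xi_t)h_t$. By concavity, $\log(1+\beta_t\xi_t)\ge\alpha_{i_t}\log(1+\theta_{i_t}\xi_t)$. The right side has mean $\sum_iq_i\alpha_iC_i>0$, where $C_i$ is the capacity of channel $i$. Since $h_t\le1$, the strong law implies that $h_t\ge1/2$ infinitely often.

Fix $k$ with $\theta_k>0$. At each such time, agent $k$ is selected and receives $\zeta_t=1$ with conditional probability at least $q_k\epsilon_k$. This gives $2h_{t+1}-1\ge\alpha_k\theta_k$, and by conditional Borel–Cantelli it happens infinitely often. The mass $h$ then stays fixed until the next step with $\beta_t>0$. As $\beta_t$ takes finitely many values, (6) fails.

Hence $g_t\le\rho_t\to0$ almost surely. Reflection handles $b<X^*$. It changes only the tie $\hat X_t=X^*$, where $a_t=a_t'$ under either convention. ∎

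## V. A Counterexample for General Networks

There are two natural ways to extend Theorem 2 to larger networks. One can drop Assumption 3, or replace independent selection by a schedule that satisfies it. Both extensions are false.

**Theorem 3.** *There is a network of 17 agents satisfying Assumptions 1 and 2, with every $\alpha_i\in(0,1)$, an agent $m$, and a constant $c>0$ with the following property. For all positive priors and all fixed $0<X^*<b<1$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\big(\tfrac14<F_{m,t}(b)<\tfrac34\big)\ge c,\qquad \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P\big(V_t(b)\ge\tfrac18\big)\ge c.$$
*The same holds with a deterministic periodic schedule satisfying Assumption 3, with independent channel errors.*

Thus neither consensus nor consistency holds in probability. By Fatou's lemma, both also fail for a uniformly distributed target with uniform priors.

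The network is designed to retain wrong answers. If a belief lies almost entirely to the right of the target, a wrong answer enlarges its far tail and a correct answer shrinks it. The network recenters the result so that the next query preserves the enlarged tail and erases the shrunken one.

### A. Construction

Let $\delta$ be the reciprocal of a sufficiently large integer. Constants in $O(\cdot)$ are absolute. Put $\kappa=\delta^5$, choose a multiple $n$ of $6/\delta$ with $(1-\kappa)^n\le\delta^2$, and put $\Lambda=n/\delta$. A last parameter $\tau>0$ is fixed below.

Seven agents are *registers*, numbered $0,\dots,6$, with $\theta=0$ and $\alpha=1-\tau$. The agent $m$ is register $0$. The other ten agents are *relays*. Each relay has a source register, a destination register, and a weight $\lambda$.

| Destination | Relays (source, $\theta$, $\lambda$) | $\alpha$ of these relays |
|---|---|---|
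| 1 | $(0,\ 1-3\delta,\ 1)$ | $1-\tau$ |
| 2 | $(0,\ 0,\ 1-\delta)$ and $(1,\ 0,\ \delta)$ | $\kappa$ |
| 3 | $(1,\ 1/2,\ 1)$ | $1-\tau$ |
| 4 | $(3,\ 0,\ 1/2)$ and $(2,\ \sqrt{1-\delta},\ 1/2)$ | $\kappa$ |
| 5 | $(4,\ \sqrt\delta,\ 1)$ | $\kappa$ |
| 6 | $(1,\ 0,\ 2/3)$ and $(5,\ \sqrt{1-\delta},\ 1/3)$ | $\kappa$ |
| 0 | $(6,\ 0,\ 1)$ | $\kappa$ |

Only two kinds of pairs are drawn:

- A *load* is a pair (source, relay). It nearly copies the source's belief to the relay. Each load has probability proportional to $\Lambda^7$.
- A *write* is a pair (relay, destination). If the destination is $k$, it has probability proportional to $\lambda\Lambda^k$, with the same normalization.

Every agent initiates some pair, the pairs connect the network, and all $\alpha_i$ lie in $(0,1)$. So Assumptions 1 and 2 hold.

Divide time into *rounds*, each ending with a write to register $0$. The schedules of the rounds are i.i.d. Their length $\ell$ is geometric, with a law that does not depend on $\tau$.

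In the periodic version, a round performs $n$ load–write pairs into each of the registers $1,\dots,6$ in turn, followed by one into register $0$. Each register cycles through its relays with period $6/\delta$ and frequencies $\lambda$. Assumption 3 then holds with $R=\ell$.

In either version, set $\tau=\delta^8/\mathbb E\ell$.

### B. Analysis

Describe a belief $p$ by the coordinates
$$z=2\int_{X^*}^1p-1\in(-1,1),\qquad g=\int_b^1p\in(0,1).$$
A Bayes update with reliability $\theta$ and response $\zeta$ acts by
$$z\mapsto z+\theta\zeta(1-|z|),\qquad g\mapsto g+\theta\zeta\min\{g,1-g\},\qquad\mathbb E\zeta=-\theta\operatorname{sgn}z.\tag{7}$$

Let $(z,g)$ describe register $0$ at the start of a round. Let $(y,\gamma)$ describe the relay that writes to it, just before the closing write. Define
$$U=\min\Big\{2,\frac{1-y\operatorname{sgn}z}{1-|z|}\Big\},\qquad G=\min\Big\{3,\frac\gamma g\Big\}-1-\frac{13}{12}(y-z).$$
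Here $U$ measures the pull of $z$ toward zero, and $G$ measures the growth of the far tail after allowing for the change in $z$. Always $U\ge0$ and $G\ge-19/6$. In the next two lemmas, expectations are conditional on the history before the round.

**Lemma 1.**

*(a) If $|z|>\delta^3$, then $\mathbb EU\ge4/3-O(\delta)$.*

*(b) If $|z|\le\delta^2$ and $g\le1/4$, then $\mathbb EG\ge1/24-O(\delta)$.*

*Proof.* See Appendix A. ∎

These estimates combine in a standard drift argument. Put $K=20/\delta^2$ and
$$\Psi=\log g-\tfrac{13}{12}z+K\log(1-z^2),\qquad\mathcal B=\{|z|\le\delta^2,\ g>1/4\}.$$

**Lemma 2.** *Over one round, the change in $\Psi$ at register $0$ satisfies*
$$\mathbb E\,\Delta\Psi\ge\kappa\big(\tfrac1{30}-4I(\mathcal B)\big).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Let $\mathcal B_k$ be the event that round $k$ starts in $\mathcal B$. Since $\Psi$ is initially finite and never exceeds $13/12$, summing Lemma 2 gives
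$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\mathbb P(\mathcal B_k)\ge\frac1{120}.$$
On $\mathcal B_k$, register $0$ has $1/4<g\le(1+z)/2<3/4$.

With a fixed positive probability, independently of the past, the round opens with a load and a write by the relay of register $1$. On $\mathcal B_k$, (7) shows that the tails of registers $0$ and $1$ then differ by at least $(1-3\delta)/4-O(\tau)\ge1/8$.

Finally, the first $\lfloor T/(2\mathbb E\ell)\rfloor$ rounds end before time $T$ with probability tending to one. The bounds per round therefore give the claimed bounds per unit time. ∎

## VI. Conclusion

With the fair-response identity used in [1], convergence follows from two second-moment identities and the strong law. Without it, the main theorem of [1] holds as stated, but its hypotheses allow only one or two agents. For general networks, averaging can preserve the effect of wrong answers indefinitely. Our example uses widely separated interaction rates and does not conflict with the simulations in [1]. We leave open the characterization of the networks on which the algorithm is consistent.

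## Appendix A. Proof of Lemma 1

**Regular rounds.** Call the closing write and the last $n$ writes to each of the registers $1,\dots,6$ *relevant*. Number the relevant writes to each register backward by $l=0,\dots,n-1$. For registers $2,4,5,6$, give write $l$ the weight $\kappa(1-\kappa)^l$. For registers $1$ and $3$, put weight $1$ on the last write and $0$ on the others.

A round is *regular* if the following hold.

- **(R1)** Each register $k\ge1$ receives at least $n$ writes in the round after all writes to registers $1,\dots,k-1$.
- **(R2)** Each relevant write follows a load of the same relay, with no other write in between.
- **(R3)** Each relay into registers $2,4,5,6$ has total weight within $2\delta^2$ of its $\lambda$.
- **(R4)** $\tau\ell\le\delta^4$.

Read backward from its closing write, a random round is an i.i.d. sequence stopped at its first write to register $0$. Consider the unstopped sequence. Comparing the selection probabilities shows that (R1) and (R2) fail with probability $O(n/\Lambda)=O(\delta)$. A relay's total weight has mean within $\delta^2$ of $\lambda$ and variance at most $\sum_l\kappa^2(1-\kappa)^{2l}\le\kappa$. By Chebyshev's inequality, (R3) fails with probability $O(\kappa/\delta^4)=O(\delta)$. By Markov's inequality, (R4) fails with probability at most $\delta^4$.

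A periodic round is always regular. For (R3), note that the weights within one cycle differ by a factor $1+O(\delta^4)$.

Since $U$ and $G$ are bounded, it suffices to prove the lemma conditionally on a regular schedule. This conditioning leaves the channel errors independent, with their given laws.

**Effect of the loads.** Let $p^0$ be the belief of register $0$ at the start of the round. For $k\ge1$, let $p^k$ be the belief of register $k$ just after its last write in the round. Denote their coordinates by $(z_k,g_k)$.

A load leaves both agents with at least $1-\tau$ times the source density, and $(1-\tau)^\ell\ge1-\delta^4$. Regularity therefore gives two pointwise bounds:

- Just before each relevant write, a relay with source $k$ holds at least $(1-\delta^4)p^k$.
- For $k\ge1$, $p^k$ is at least $1-\delta^4$ times the weighted sum of the Bayes-updated relay beliefs written to it.

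If probability densities satisfy $p\ge(1-\eta)p'$, their $z$-coordinates differ by at most $2\eta$. Also, each of $g$, $1+z$ and $1-z$ for $p$ is at least $1-\eta$ times its value for $p'$. In particular, the relays with source $k$ have the sign of $z_k$ at relevant writes whenever $|z_k|>2\delta^4$.

Let $s$ and $r$ be the responses at the last writes to registers $1$ and $3$, respectively.

**Part (a).** By symmetry, take $z>\delta^3$. Then $\mathbb Es=-(1-3\delta)$, and (7) gives
$$1-z_1\ge(1-O(\delta))\big(1-(1-3\delta)s\big)(1-z).$$
Register $6$ receives register $1$ unchanged with weight $2/3+O(\delta^2)$, so $1-y\ge(2/3-O(\delta))(1-z_1)$. Hence $U\ge\frac23(1-s)-O(\delta)$. Taking expectations proves (a).

**Part (b).** For each relay into registers $2,4,5,6$, subtract from its responses their conditional means and form the weighted sum. This is a sum of martingale differences with variance at most $\kappa$. Outside an event of probability $O(\delta)$, all these sums are at most $\delta^2$ in absolute value.

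The map on $g$ in (7) is increasing. It therefore multiplies any lower bound on $g$ that is at most $1/2$ by $1+\theta\zeta$. The lower bounds used below at queried sources are all at most $2g\le1/2$.

Outside the exceptional event, such a relay with source $k$ thus contributes, with weight $\lambda$, the $z$-coordinate
$$z_k-\theta^2(1-|z_k|)\operatorname{sgn}z_k,$$
and it multiplies the lower bound on $g_k$ by $1-\theta^2\operatorname{sgn}z_k$. This is valid if $\theta=0$ or $|z_k|>2\delta^4$. The resulting errors at the destination are $O(\delta^2)$ in $z$ and $O(\delta^2g)$ in the tail.

Processing the registers in order gives the following table. Its second column also verifies the required sign conditions.

| $k$ | $z_k$ | Lower bound on $g_k/g$, up to $O(\delta)$ |
|---|---|---|
| 1 | $(1-3\delta)s+O(\delta^2)$ | $1+s$ |
| 2 | $\delta s+O(\delta^2)$ | $1$ |
| 3 | $(1-3\delta)s+\frac32\delta r+O(\delta^2)$ | $(1+s)(1+r/2)$ |
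| 4 | $\frac34\delta r+O(\delta^2)$ | $1+(1+s)r/4$ |
| 5 | $-\frac14\delta r+O(\delta^2)$ | $1+(1+s)r/4$ |
| 6 | $\frac23s+\frac13r+O(\delta)$ | $1+\frac23s+\frac13r+\frac1{12}(1+s)(1+r)$ |

Rows 1 and 3 follow directly from (7), and row 2 is a plain average. In row 4, the relay from register $2$ contributes the tail bound $1-s$ and the coordinate
$$\delta s-(1-\delta)^2s+O(\delta^2)=-(1-3\delta)s+O(\delta^2),$$
which cancels the leading term of $z_3$. Row 5 subtracts $\delta r+O(\delta^2)$ from $z_4$. In row 6, the relay from register $5$ contributes the coordinate $r+O(\delta)$ and the tail bound
$$(1+r)\big(1+(1+s)r/4\big)=1+r+(1+s)(1+r)/4.$$

The last row gives
$$G\ge\tfrac1{12}\Big[(1+s)(1+r)-\tfrac23s-\tfrac13r\Big]-O(\delta).$$
Row 1 holds on the exceptional event as well, so $\mathbb E[r\mid s]=-s/2$ by (7). For either value of $s$, the bracket has conditional mean
$$(1+s)(1-s/2)-s/2=1/2.$$
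The exceptional event costs only $O(\delta)$, which proves (b). ∎

## Appendix B. Proof of Lemma 2

Let $\hat p$ be the relay's belief just before the closing write, and put $\bar p=(1-\kappa)p^0+\kappa\hat p$. In every round, regular or not, the final belief of register $0$ is at least $(1-\tau)^\ell\bar p$. Its value of $\Psi$ is therefore at least $\Psi(\bar p)-O(K\tau\ell)$. This loss has mean $O(\delta^6)=O(\kappa\delta)$.

The coordinates of $\bar p$ are $\bar z=z+\kappa(y-z)$ and $\bar g=g+\kappa(\gamma-g)$. Replacing $\gamma/g$ by $\min\{3,\gamma/g\}$ and expanding the logarithm shows that the first two terms of $\Psi$ change by at least $\kappa G-O(\kappa^2)$.

For the third term, put $D=2z(z-y)/(1-z^2)$. Since $y^2\le1$, we have $(y-z)^2\le(1-z^2)(1+D)$. Hence
$$\frac{1-\bar z^2}{1-z^2}\ge1-\kappa^2+\kappa(1-\kappa)D.$$
Moreover $D\ge\frac{2|z|}{1+|z|}(U-1)$, and this lower bound lies in $[-1,1]$. Taking logarithms and using $K\kappa=O(\delta^3)$, we obtain
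$$\frac{\mathbb E\,\Delta\Psi}{\kappa}\ge\mathbb EG+K\frac{2|z|}{1+|z|}(\mathbb EU-1)-O(\delta).\tag{8}$$

If $|z|>\delta^2$, Lemma 1(a) makes the middle term at least $K\delta^2/4=5$. The right side of (8) is then at least $1$.

If $|z|\le\delta^2$, the middle term is nonnegative when $|z|>\delta^3$, and is at least $-2K\delta^3=-40\delta$ otherwise. For $g\le1/4$, Lemma 1(b) then bounds (8) below by $1/24-O(\delta)$. For $g>1/4$, which is the case $\mathcal B$, the bound is $-19/6-O(\delta)$. Taking $\delta$ small enough proves the lemma. ∎

## References

[1] T. Tsiligkaridis, "Decentralized adaptive search using the noisy 20 questions framework in time-varying networks," arXiv:1511.03144. Journal version: *Signal Processing*, vol. 142, pp. 330–339, 2018.

[2] T. Tsiligkaridis, B. M. Sadler, and A. O. Hero, "On decentralized estimation with active queries," *IEEE Trans. Signal Process.*, vol. 63, no. 10, pp. 2610–2622, 2015.

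[3] D. A. Castañón, T. Tsiligkaridis, and A. O. Hero, "Corrections to 'On decentralized estimation with active queries'," *IEEE Trans. Signal Process.*, vol. 65, no. 18, pp. 4971–4972, 2017.

[4] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, pp. 136–143, 1963.

[5] R. Waeber, P. I. Frazier, and S. G. Henderson, "Bisection search with noisy responses," *SIAM J. Control Optim.*, vol. 51, no. 3, pp. 2261–2279, 2013.

[6] P. I. Frazier, S. G. Henderson, and R. Waeber, "Probabilistic bisection converges almost as quickly as stochastic approximation," arXiv:1612.03964.

[7] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, no. 1, pp. 210–225, 2012.

[8] A. Tsiligkaridis and T. Tsiligkaridis, "Distributed probabilistic bisection search using social learning," in *Proc. IEEE ICASSP*, 2017, pp. 4069–4073.

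[9] T. Tsiligkaridis, "Pathwise information certificates for decentralized adaptive sensing," arXiv:2610.10362.
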